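# Sharp Limits of the Maximum d-Separation Principle for Directed Graphical Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When faithfulness fails, a directed graphical model can be chosen by optimizing a measure of simplicity over all graphs that satisfy the Markov condition. Park and Raskutti studied two such measures for graphs with feedback: the fewest edges (SMR) and the most d-separation rules (MDR). In their examples the two choices differ in size by one or two edges. In this paper we determine how far apart they can be. For $p$ variables we show that: (1) if the sparsest graph has at most $m$ edges, where $3p\le m<\binom p2$, then the least possible number of edges *missing* from the MDR graph is $p-\sqrt{2m}+O(\log p+p/\sqrt m)$, and the largest possible ratio between the numbers of rules is $2^{\sqrt{2m}+O(\sqrt p)}$; (2) a single equation among the weights of a linear Gaussian model with at most $2p$ edges can force MDR to select $\Omega(p^{3/2})$ edges; (3) for every $\varepsilon>0$ there are feedback models of bounded degree for which MDR selects a $1-\varepsilon$ fraction of all possible edges. The examples for (1) and (2) are linear Gaussian, and in them SMR recovers the true Markov equivalence class.

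## 1 Introduction

A central problem in causal inference is to recover a directed graph from the conditional independence (CI) statements of a distribution. The causal Markov condition (CMC) does not determine the graph, and the causal faithfulness condition (CFC), which is usually added [11], is restrictive [12]. An alternative is to select the simplest graph that satisfies the CMC.

For directed acyclic graphs (DAGs), counting edges leads to the sparsest Markov representation (SMR) assumption, which is weaker than the CFC [4, 8]. Park and Raskutti [7] showed that for directed cyclic graphs (DCGs) a faithful graph need not be the unique sparsest one. They proposed instead to select the graph with the maximum number of d-separation rules (MDR), and proved that the resulting assumption is strictly weaker than the CFC. They also showed that the two principles can disagree.

These results say nothing about the size of the disagreement. One might hope to strengthen them with an approximate guarantee, for instance that the MDR graph is sparse whenever the true graph is. Failing that, one might expect such a guarantee when faithfulness is violated by only one coincidence, or when the true graph has bounded degree.

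In this paper we show that none of these guarantees holds, and we find the one that does. First we prove that if some graph with $m$ edges satisfies the CMC, then the MDR graph misses at least $p-\sqrt{2m}-O(\log p)$ of the $\binom p2$ possible edges. Next we construct linear Gaussian models that nearly attain this bound at every density. In the sparsest of them the true graph has $2p+O(\log^2p)$ edges and is identified by SMR, while the MDR graph misses fewer than $p$ edges. We then give examples with one coincidence and with bounded degree. Every optimality claim is proved against all directed graphs, cyclic or not.

Section 2 reviews definitions and prior work. Section 3 bounds the number of d-separation rules in terms of the number of edges. Section 4 gives the Gaussian constructions, and Section 5 the construction with feedback and bounded degree. The supporting lemmas for these constructions are mostly proved in the appendix.

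## 2 Prior work on directed graphical models

A DCG is a directed graph without self-loops on a set $V$ of $p$ vertices. Cycles are allowed but not required. Every vertex counts as its own ancestor and descendant, and a set $A$ is *ancestral* if $\mathrm{an}(A)=A$. The *family* of a vertex consists of the vertex and its parents. For ancestral $A$, the *moral graph* $G^m[A]$ is the undirected graph on $A$ in which the family of each vertex of $A$ is made a clique.

Two vertices are *adjacent* if one is a parent of the other, or if they have a common child that is an ancestor of one of them [9]. Adjacent pairs form the *skeleton* $\mathrm{sk}(G)$. As in [7], edges are counted in the skeleton. We write $e(G)=|\mathrm{sk}(G)|$ and $\bar e(G)=\binom p2-e(G)$. Logarithms are to base 2.

A *statement* $(j,k\mid S)$ consists of an unordered pair $\{j,k\}$ and a set $S\subseteq V\setminus\{j,k\}$. We always write $T=S\cup\{j,k\}$ for its *support*. Let $D(G)$ be the set of statements that are d-separations in $G$, called the *rules* of $G$. Let $CI(\mathbb P)$ be the set of statements for which $X_j\perp\!\!\!\perp X_k\mid X_S$. A graph is *Markovian* if it satisfies the CMC, that is, $D(G)\subseteq CI(\mathbb P)$. Graphs with the same rules are *Markov equivalent*.

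We use three standard facts.

**(F1)** $(j,k\mid S)\in D(G)$ if and only if $S$ separates $j$ from $k$ in $G^m[\mathrm{an}(T)]$ [6, 10]. In particular, a rule remains a rule when a vertex of $\mathrm{an}(T)\setminus T$ is added to $S$.

**(F2)** By definition, $j$ and $k$ are adjacent exactly when they are joined in $G^m[\mathrm{an}(\{j,k\})]$. So adjacent vertices are never d-separated, and non-adjacent vertices are d-separated by $\mathrm{an}(\{j,k\})\setminus\{j,k\}$. Of two adjacent vertices, one is an ancestor of the other.

**(F3)** A *linear Gaussian model* on a DAG $G$ has the form $X_k=\sum_{j\in \mathrm{pa}(k)}b_{jk}X_j+\epsilon_k$ with independent Gaussian errors. For fixed positive error variances and almost all weights, $CI(\mathbb P)=D(G)$. (See [11]; the variances can be fixed by rescaling.) Our error variances are 1 unless stated otherwise.

### 2.1 The SMR and MDR assumptions

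**Definition 2.1** ([7, 8]). A Markovian DCG $G^*$ satisfies

- (a) the *identifiable SMR assumption* if $e(G^*)<e(G)$ for every Markovian DCG $G$ that is not Markov equivalent to $G^*$;
- (b) the *MDR assumption* if $|D(G^*)|>|D(G)|$ for every such $G$.

**Theorem 2.2** (Theorem 4.2 and Lemma 4.3 in [7]). *The MDR assumption is strictly weaker than the CFC. Neither of the MDR and identifiable SMR assumptions implies the other.*

The second claim rests on examples with 5 and 12 vertices, in which the MDR graph has one and two extra edges respectively. The larger example attaches common children so that one family of rules outnumbers another. Our constructions build on this idea.

Zhalama et al. [13] use both kinds of count in SAT-based search. Lam [5] compares many simplicity assumptions by logical strength. Feigenbaum et al. [3] bound the proportion of separating sets in random DAGs by considering common neighbors, as we do in Lemma 3.1(b). We know of no earlier result on how large the disagreement between SMR and MDR can be.

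## 3 Edges and d-separation rules in DCGs

The bounds in this section come from the following counting lemma.

**Lemma 3.1.** *Let $G$ be a DCG with $r=\bar e(G)\ge1$.*

- *(a) $|D(G)|\ge\rho2^{\rho-1}$ for some integer $\rho\ge\max\{1,\;p-1-\sqrt{2e(G)}\}$.*
- *(b) $|D(G)|\le p\,r\,2^{r-1}$.*

*Proof.* (a) Order the strongly connected components topologically. Let $A_x$ be the union of the components up to and including that of $x$. This set is ancestral, and every child of $x$ in $A_x$ is an ancestor of $x$. So the neighbors of $x$ in $G^m[A_x]$ are exactly the vertices of $A_x$ adjacent to $x$.

Choose $x$ to maximize the number $\rho$ of other vertices of $A_x$ not adjacent to $x$. Then $\rho\ge1$. Each such vertex $y$ is d-separated from $x$ by every subset of $A_x\setminus\{x,y\}$ that contains the neighbors of $x$ in $A_x$. This gives $\rho2^{\rho-1}$ rules. If the vertices are listed in component order, the $i$th is adjacent to at least $i-1-\rho$ earlier ones. Hence $e(G)\ge\binom{p-\rho}2\ge(p-\rho-1)^2/2$.

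(b) Fix a non-adjacent pair $j,k$. In each other non-adjacent pair, mark a vertex outside $\{j,k\}$. Let $K$ be the set of unmarked vertices other than $j,k$. Its members are adjacent to $j$, to $k$ and to each other.

If $(j,k\mid S)$ is a rule, then (F1) and (F2) give $S\cap K=\mathrm{an}(T)\cap K$. Ancestry is a total preorder on $K$, so there are at most $|K|+1\le p$ possibilities for this set. There are at most $2^{r-1}$ possibilities for the marked part of $S$. ∎

**Theorem 3.2.** *Let $G^*$ be Markovian with $e(G^*)\le m<\binom p2$, and let $H$ be a Markovian DCG with the most rules. Then*

- *(a) $\bar e(H)\ge p-\sqrt{2m}-\log p-1$;*
- *(b) $|D(H)|\le p^2\,2^{\sqrt{2m}}\,|D(G^*)|$;*
- *(c) if $\mathrm{sk}(G^*)$ has maximum degree $\Delta$, then $\bar e(H)\ge2^{-\Delta^2}p(p-1-\Delta^2)/2$.*

*Proof.* Take $\rho$ from Lemma 3.1(a) for $G^*$, and put $r=\bar e(H)$. Then $pr2^{r-1}\ge\rho2^{\rho-1}$, so $r\ge\rho-\log p$, which proves (a). Part (b) follows from $|D(H)|\le\binom p22^{p-2}$ and $|D(G^*)|\ge2^{\rho-1}$.

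For (c), the moral graph of $G^*$ on $V$ has maximum degree at most $\Delta^2$. If $j,k$ are not joined in it, every conditioning set containing the moral neighbors of $j$ d-separates them. Hence $|D(G^*)|\ge\frac12p(p-1-\Delta^2)2^{p-2-\Delta^2}$, whereas $|D(H)|\le r2^{p-2}$. ∎

Part (a) guarantees fewer than $p$ missing edges, however sparse $G^*$ is. The next section shows that essentially nothing more can be guaranteed.

## 4 Comparison of MDR and SMR for linear Gaussian models

### 4.1 The largest possible disagreement

We first construct a DAG with almost as few rules as Lemma 3.1(a) permits. Let $n=p-2$, $W=\{1,\dots,n\}$ and $V=W\cup\{v,h\}$. For $2\le q<n$, divide $W$ into consecutive blocks $B_0,B_1,\dots$ of size $q$, the last possibly shorter. The first vertex of each block $B_l$ with $l\ge1$ is its *leader*. The DAG $F_q$ is defined as follows.

- The vertices of $B_0\cup\{v,h\}$ have no parents.
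- The parents of a leader $y$ are $v$, $h$ and all $x<y$.
- The parents of any other $y\in B_l$, $l\ge1$, are $y-q$ and all $x<y$ outside $B_{l-1}$.

**Lemma 4.1.** *Every DAG on $V$ that contains $F_q$ has at most $\delta:=p^42^{q-2}$ rules.*

*Proof.* Adding edges creates no rules, so it suffices to consider $F_q$. At most $\binom{q+2}22^q$ statements have support in $B_0\cup\{v,h\}$.

For any other rule, let $t=\max(T\cap W)\in B_l$, where $l\ge1$. Then $\mathrm{an}(T)=\{1,\dots,t\}\cup\{v,h\}$. Its moral graph contains the two cliques
$$\{1,\dots,lq+1\}\cup\{v,h\}\qquad\text{and}\qquad\{1,\dots,t\}\setminus B_{l-1},$$
which cover its vertices. The set $Z=\mathrm{an}(T)\setminus S$ induces a disconnected subgraph. So $Z$ splits into nonempty sets $Z_1\subseteq B_{l-1}\cup\{v,h\}$ and $Z_2\subseteq\{lq+2,\dots,t\}$ with no moral edge between them.

Let $y=\min Z_2$. For $y\le y'\le t$, both $y$ and $y'-q$ belong to the family of $y'$, so $y'-q\notin Z$. Hence
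$$Z\subseteq\big(B_{l-1}\setminus\{y-q,\dots,t-q\}\big)\cup\{v,h\}\cup\{y,\dots,t\},$$
a set of size $q+2$. The rule is determined by $t$, $Z$ and a pair in $Z$. Each choice of $(y,t)$ therefore gives at most $\binom{q+2}22^q\le p^22^{q-1}$ rules, and there are at most $p^2/2-1$ choices. ∎

For $N\subseteq W$, let $H_N$ consist of a complete DAG on $W$, edges from $N$ to $v$, and edges from all other vertices to $h$. With $r=|W\setminus N|$, we have $\bar e(H_N)=r$ and
$$D(H_N)=\{(v,y\mid S):y\in W\setminus N,\ N\subseteq S\subseteq W\setminus\{y\}\},\qquad|D(H_N)|=r2^{r-1}.$$
The graph $H_N$ is Markovian whenever $X_v\perp\!\!\!\perp X_{W\setminus N}\mid X_N$. The next lemma produces this independence without producing any others.

**Lemma 4.2.** *Let $G_0$ be a DAG on $W\cup\{v\}$ in which $v$ has no parents, and every vertex of $W$ is a child of $v$ or shares a child with $v$. Let $G^*$ be obtained by adding $h$ as a parent of every vertex. If $N\subseteq W$ contains the children of $v$, then some linear Gaussian model on $G^*$ has*
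$$CI(\mathbb P)=D(G^*)\cup D(H_N).$$

We must also exclude ties with cyclic graphs. The following fact is closely related to Richardson's characterization of Markov equivalence [9], and we prove it directly in the appendix.

**Lemma 4.3.** *If $G^*$ is a DAG and $G$ is a DCG with $\mathrm{sk}(G)=\mathrm{sk}(G^*)$ and $D(G)\subseteq D(G^*)$, then $D(G)=D(G^*)$.*

We can now prove the main result of this section.

**Theorem 4.4.** *Let $q\ge2$ and $r$ be integers with $q+4\log p\le r\le p-3-p/q$. There are a linear Gaussian DAG model $(G^*,\mathbb P)$ and a DAG $H$, on $p$ vertices, such that*

- *(a) $e(G^*)\le\binom{p-q-1}2+2p$ and $|D(G^*)|\le p^42^{q-2}$, while $\bar e(H)=r$ and $|D(H)|=r2^{r-1}$;*
- *(b) $H$ satisfies the MDR assumption;*
- *(c) $G^*$ satisfies the identifiable SMR assumption.*

*Proof.* Obtain $G^*$ from $F_q$ by making $v$ a parent of $n$ and making $h$ a parent of every other vertex. If there are $L$ leaders, then $qL\le n-1$ and $v$ has at most $L+1\le n-r$ children. Choose $N\subseteq W$ of size $n-r$ containing them, and put $H=H_N$. Every vertex of $W$ lies in the family of the last leader or of $n$, and both are children of $v$. So Lemma 4.2 gives $\mathbb P$ with $CI(\mathbb P)=D(G^*)\cup D(H)$.

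Every rule of $G^*$ conditions on $h$, and no rule of $H$ has $h$ in its support.

(a) A vertex $y>q$ has $y-q$ parents in $W$, and $q-1$ more if it is a leader. Thus
$$e(G^*)\le\tbinom{n-q+1}2+(q-1)L+(L+1)+(n+1)\le\tbinom{p-q-1}2+2p.$$
The bound on $|D(G^*)|$ is Lemma 4.1.

(b) Let $G$ be Markovian with $|D(G)|\ge|D(H)|$. Suppose that $h$ has a child $w$ in $G$. At least half of the rules of $H$ have $w$ in their support. If $G$ has such a rule, then by (F1) it also has the rule obtained by adding $h$ to the conditioning set, and that rule must lie in $D(G^*)$. So $G$ has at most $\delta$ of these rules. Since $4\delta\le2^r<|D(H)|$,
$$|D(G)|\le|D(G^*)|+\delta+\tfrac12|D(H)|<|D(H)|,$$
a contradiction.

Hence $h$ has no children in $G$. No statement in $CI(\mathbb P)$ has $h$ in its pair, so by (F2) every other vertex is a parent of $h$. No rule of $G$ can then condition on $h$. Thus $D(G)\subseteq D(H)$, and equality follows.

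(c) No statement in $CI(\mathbb P)$ concerns a pair adjacent in $G^*$. By (F2), every Markovian $G$ has $\mathrm{sk}(G)\supseteq\mathrm{sk}(G^*)$. Suppose that the skeletons are equal. By Lemma 4.3 it suffices to show that $G$ has no rule of $H$.

The vertices $1$ and $2$ are d-separated in $G$ by their other $G$-ancestors, and this rule lies in $D(G^*)$. Hence $\mathrm{an}_G(\{1,2\})$ contains $h$ but not the leader $c=q+1$. So $c$ is not a $G$-ancestor of $h$. As the two are adjacent, $h$ is a $G$-ancestor of $c$.

Every rule $(v,y\mid S)$ of $H$ has $c\in S$, so $h\in\mathrm{an}_G(T)\setminus S$. Since $h$ is adjacent to both $v$ and $y$, this is not a rule of $G$. ∎

To compare Theorems 3.2 and 4.4, consider all triples $(\mathbb P,G^*,H)$ on $p$ vertices in which $G^*$ satisfies the identifiable SMR assumption, $e(G^*)\le m$, and $H$ satisfies the MDR assumption. Let $\mu(p,m)$ be the least value of $\bar e(H)$, and let $\nu(p,m)$ be the greatest value of $|D(H)|/|D(G^*)|$.

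**Corollary 4.5.** *For large $p$, uniformly over $3p\le m<\binom p2$,*
$$\mu(p,m)=p-\sqrt{2m}+O\!\left(\log p+\frac p{\sqrt m}\right),\qquad\log\nu(p,m)=\sqrt{2m}+O(\sqrt p).$$

*Proof.* Theorem 3.2 bounds $\mu$ from below and $\nu$ from above.

For the other directions, put $q_0=p-1-\lfloor\sqrt{2m-4p}\rfloor$. Then $2\le q_0\le p-\sqrt{2p}$ and $q_0=p-\sqrt{2m}+O(1+p/\sqrt m)$. Every $q\ge q_0$ gives $e(G^*)\le m$ in Theorem 4.4. By convexity, $q+p/q\le p-4-4\log p$ on $[2,p-\sqrt{2p}]$ for large $p$, so the following choices are admissible.

For $\mu$, take $q=q_0$ and $r=q+\lceil4\log p\rceil$. For $\nu$, take $q=\max\{q_0,\lceil\sqrt p\rceil\}$ and $r=\lfloor p-3-p/q\rfloor$. The logarithm of the ratio is then at least $r-q-4\log p\ge\sqrt{2m}-O(\sqrt p)$. ∎

At one extreme, $r=p-5$ and $q=r-\lceil4\log p\rceil$ give a true graph with $2p+O(\log^2p)$ edges and an MDR graph containing a clique on $p-1$ vertices. At the other, the MDR graph has $2^{p-O(\sqrt p)}$ times as many rules as the sparsest graph. Either graph could be the true one, so neither principle approximates the objective of the other. Both are DAGs, so the same conclusions hold when only DAGs are considered.

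### 4.2 A single coincidence

The models above impose $r$ independence constraints beyond those of $G^*$. We now show that one equation already causes a superlinear number of false edges.

Let $p$ be large, $g=\lfloor\sqrt p\rfloor$, $s=\lfloor g/3\rfloor$ and $q=p-g-3$. Then $F_q$ has two blocks, $B_0$ and $\{c_0,\dots,c_g\}$, where $c_i=q+1+i$. Obtain $G^*$ from $F_q$ by adding $v\to h$ and $h\to c_i$ for $1\le i\le s$. It has $p+s+\binom{g+1}2\le2p$ edges.

Write $\alpha$, $\beta$ and $\gamma_i$ for the weights of $v\to c_0$, $v\to h$ and $h\to c_i$. We impose the equation
$$\alpha(1+\gamma_1^2+\dots+\gamma_s^2)+\beta\gamma_0=0.\tag{1}$$
It determines $\alpha$, and all other weights are free.

**Lemma 4.6.** *Suppose that (1) holds.*

- *(a) $H_N$ is Markovian for $N=\{c_0,\dots,c_s\}\cup\{c_1-q,\dots,c_s-q\}$.*
- *(b) For almost all free weights, every statement in $CI(\mathbb P)\setminus D(G^*)$ has the form $(v,x\mid S)$ with $h\notin T$, $x\ne c_0$ and $c_1,\dots,c_s\in S$.*

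**Theorem 4.7.** *For large $p$ and almost every linear Gaussian model on $G^*$ satisfying (1),*

- *(a) every Markovian DCG with the most rules has at least $p^{3/2}/4$ edges;*
- *(b) $G^*$ satisfies the identifiable SMR assumption.*

*Proof.* (a) Let $G$ be such a DCG, and put $r=q+g-2s$. By Lemma 4.6(a), $|D(G)|\ge r2^{r-1}$. Let $A$ be the ancestral set of non-descendants of $h$ in $G$.

Consider a rule in $D(G)\setminus D(G^*)$ whose support is not contained in $A$. Adding $h$ to its conditioning set gives a rule of $G$ by (F1), and hence a rule of $G^*$ by Lemma 4.6(b). So there are at most $\delta$ such rules. At least $r2^{r-1}-2\delta\ge r2^{r-2}$ rules of $G$ therefore have the form in Lemma 4.6(b) and have support in $A$. It follows that $c_1,\dots,c_s\in A$ and $(|A|-1)2^{|A|-2}\ge r2^{r-2}$. Thus $|A|\ge r$ and $|A\cap B_0|\ge q-2s-2$.

Let $b\in A\cap B_0$ and $1\le i\le s$. If $b$ and $c_i$ were non-adjacent in $G$, a subset of $A$ would d-separate them. By Lemma 4.6(b) it would also do so in $G^*$. But when $h$ is not conditioned on, one of the paths $b\to c_0\to c_i$ and $b\to c_0\leftarrow h\to c_i$ is d-connecting. Hence $e(G)\ge s(q-2s-2)\ge p^{3/2}/4$.

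(b) By Lemma 4.6(b) and (F2), every Markovian $G$ has $\mathrm{sk}(G)\supseteq\mathrm{sk}(G^*)$. Suppose that equality holds. Every set that d-separates $v$ from $c_1$ in $G$ does so in $G^*$, and so contains $h$. Thus $h\in\mathrm{an}_G(\{v,c_1\})$.

Suppose that $(v,x\mid S)\in D(G)\setminus D(G^*)$. Since $c_1\in S$, the statement $(v,x\mid S\cup\{h\})$ is a rule of $G$, and hence of $G^*$. In the moral graph of $G^*$ on $\mathrm{an}_{G^*}(T)$, the neighbors of $h$ outside $S\cup\{v\}$ lie in $B_0\cup\{c_0\}$ and are neighbors of $v$. So a path from $v$ to $x$ avoiding $S$ can also be made to avoid $h$. This gives $(v,x\mid S)\in D(G^*)$, a contradiction. Lemma 4.3 completes the proof. ∎

## 5 MDR for feedback models of bounded degree

The true graphs in Section 4 have vertices of large degree. Under a degree bound, Theorem 3.2(c) guarantees that a constant fraction of the possible edges is missing from the MDR graph. We now show that this graph can nevertheless be dense. The idea is to reward a graph for marginalizing out the vertices of a long path in nested dissection order [14]. Each round doubles the size of the resulting cliques, and an expander makes the rules lost in each round much rarer than those gained.

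**Vertices.** Let $d\ge4$, and let $M\ge4$ be a power of two. For an index $u\in\{1,\dots,2M-1\}$, let $s(u)$ be the largest power of two dividing $u$, and let $I(u)=\{w:|w-u|<s(u)\}$. These intervals are the subtrees of a complete binary tree with root $M$. Its *leaves* are the odd indices, and $I(u)$ contains $s(u)$ leaves. Put $\ell(u)=u$ for odd $u$ and $\ell(u)=u-1$ for even $u$.

For each index there are two vertices $h_u,v_u$, whose *home* is $\ell(u)$. For each leaf $\ell$ there is a block $C_\ell$ of $d$ vertices, whose home is $\ell$. Thus $p=(d+4)M-2$. Write
$$J_u=\{h_w:w\in I(u)\},\qquad Z_u=\{h_w,v_w:w\in I(u)\},\qquad C_u=\bigcup_{\text{leaves }\ell\in I(u)}C_\ell.$$

**The dense graph.** The DAG $H$ is complete on $C_M$. Its other edges are given by
$$\mathrm{pa}_H(h_u)=C_u\cup\{h_{u-s(u)},\,h_{u+s(u)},\,v_u,\,v_{u+s(u)}\},$$
where terms with index $0$ or $2M$ are omitted. Let $Q_u$ be the family of $h_u$ in $H$. The indices $u\pm s(u)$, when present, lie above $u$ in the tree, and one of them lies immediately above it. This gives two properties.

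- **(H1)** The descendants of $h_u$ form the set $J_u$, and those of $v_u$ form $J_u\cup\{v_u\}$.
- **(H2)** If $Q_w$ meets $Z_u$, then $w\in I(u)$ and $Q_w\subseteq Z_u\cup\mathrm{pa}_H(h_u)$.

**The sparse graph.** There is an absolute constant $\eta>0$ such that, for every even $M\ge4$, some 3-regular graph on $M$ vertices has at least $\eta|U|$ edges leaving every set $U$ with $|U|\le M/2$ [1]. Place such a graph $\mathcal E$ on the leaves. Let $\Gamma^+$ be the union of the cliques
$$Q_\ell=C_\ell\cup\{h_{\ell-1},h_\ell,h_{\ell+1},v_\ell,v_{\ell+1}\}\quad(\ell\text{ a leaf}),\qquad C_\ell\cup C_{\ell'}\quad(\ell\ell'\in\mathcal E).$$
Its maximum degree is at most $4d+4$.

In the DCG $G^*$, each vertex takes one of these cliques as its family. Three vertices of $C_\ell$ take the three cliques $C_\ell\cup C_{\ell'}$, and all other vertices with home $\ell$ take $Q_\ell$. Then $G^*$ is strongly connected and has moral graph $\Gamma^+$. So its skeleton is $\Gamma^+$, and its rules are the separations in $\Gamma^+$.

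**The distribution.** Let $\Gamma$ be $\Gamma^+$ with all the $v_u$ deleted. Give its vertices spins $\sigma_z\in\{\pm1\}$ with probability proportional to $\exp(\sum_{yz\in\Gamma}\sigma_y\sigma_z)$. Give each $v_u$ an independent uniform spin.

The *contacts* of $v_u$ are the vertices of $C_{\ell(u)}\cup\{h_{\ell(u)}\}$. For each contact $z$, the message $\sigma_{v_u}\sigma_z$ is sent to $h_{\ell(u)}$. From there it is relayed in both directions along the path $h_1,h_2,\dots$ to the other vertices of $J_u$, and no further. Every transmission flips the sign independently with probability $1/4$. The variable $X_z$ consists of the spin of $z$ and the messages that $z$ receives. The joint law $\mathbb P$ is strictly positive on a finite state space.

For $A\subseteq V$, call $v_u$ *live* if $v_u\in A$ and $A\cap J_u\ne\emptyset$. Let $\Gamma_A$ be obtained from $\Gamma$ by adding each live $v_u$ and joining it to its contacts.

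**Lemma 5.1.**

- *(a) Both $G^*$ and $H$ are Markovian.*
- *(b) Let $G$ be Markovian and let $A$ be ancestral in $G$. If $j,k\in A$ are joined by a path in $\Gamma_A$ with no interior vertex in $A$, then they are joined by an edge in $G^m[A]$.*

For $S\subseteq V$, call a leaf $\ell$ *open* if $C_\ell\not\subseteq S$. The *giant* is the component with more than $M/2$ leaves in the subgraph of $\mathcal E$ induced by the open leaves. It is empty if there is no such component. The vertices outside $S$ in the blocks of the giant are connected in $\Gamma-S$.

**Lemma 5.2.** *Let $\theta=32\cdot2^{-d\eta/(3+\eta)}$, and suppose that $\theta\le1$. If $S$ is a uniformly random subset of $V$, then a fixed set $U$ of leaves is disjoint from the giant with probability at most $\theta^{|U|}$.*

**Theorem 5.3.** *There is a constant $d_0$ such that, for all $d\ge d_0$ and all powers of two $M\ge4$,*

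- *(a) $G^*$ is Markovian and its skeleton has maximum degree at most $4d+4$;*
- *(b) $H$ satisfies the MDR assumption and has at least $(1-8/d)\binom p2$ edges.*

*Proof.* Part (a) follows from the construction and Lemma 5.1(a). Every pair missing from $H$ has a vertex outside $C_M$, so $\bar e(H)\le(4M-2)(p-1)\le\frac8d\binom p2$.

Choose $d_0\ge4$ so that every $d\ge d_0$ satisfies $\theta<1/16$ and
$$2(d+4)\sum_{s\ge1}s(16\theta)^s<\frac1{16}.\tag{2}$$

Let $G$ be a Markovian DCG. For a statement $(j,k\mid S)$, put $A=\mathrm{an}_G(T)$ and $\Lambda=(\Gamma_A\cup G^m[A])-S$. Cutting a path at its vertices in $A$ and applying Lemma 5.1(b) shows that
$$j\text{ and }k\text{ are connected in }\Lambda\ \Longrightarrow\ (j,k\mid S)\notin D(G).\tag{3}$$

Call $u$ *good* if, for every $w\in I(u)$, all $G$-descendants of $h_w$ lie in $J_w$. Otherwise call $u$ *bad*. The *cells* are the bad leaves together with the good indices that are maximal in the tree. Their intervals partition the leaves. The cell of a vertex is the one whose interval contains its home.

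*Step 1: if $u$ is good, then $\mathrm{pa}_H(h_u)\subseteq\mathrm{pa}_G(h_u)$.*

The set $A'=V\setminus(J_u\setminus\{h_u\})$ is ancestral in $G$. Both $v_u$ and $v_{u+s(u)}$, if present, are live for $A'$, because $h_u\in A'$. So every $H$-parent of $h_u$ is joined to $h_u$ by a path in $\Gamma_{A'}$ with interior in $J_u\setminus\{h_u\}$. By Lemma 5.1(b), it is a neighbor of $h_u$ in $G^m[A']$. Since $h_u$ has no $G$-child in $A'$, it is a $G$-parent of $h_u$.

*Step 2: the rules that $G$ gains.*

Fix $(j,k\mid S)\in D(G)\setminus D(H)$. If $j=v_u$, then $T$ meets $J_u$, since otherwise (H1) would make $j$ isolated in $H^m[\mathrm{an}_H(T)]$. So such a $j$ is live, and the same holds for $k$.

For each cell $w$ we define a set $K_w\supseteq C_w\setminus S$ that is connected in $\Lambda$ or empty. We show that if $w$ is the cell of $j$, then $j$ is connected in $\Lambda$ to all of $K_w$, and that $K_w$ is then nonempty if $w$ is good. The same applies to $k$.

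- If $w$ is a bad leaf, let $K_w=C_w\setminus S$. The vertex $j$ is joined in $\Gamma_A$ to every other vertex of $C_w$.
- If $w$ is good and $A\cap J_w=\emptyset$, let $K_w=J_w\cup(C_w\setminus S)$. This set is connected in $\Gamma-S$. The vertex $j$ is joined in $\Gamma_A$ to $h_\ell\in J_w$, where $\ell$ is the home of $j$.
- If $w$ is good and $A\cap J_w\ne\emptyset$, let $K_w=Q_w\setminus S$. By Step 1 and (H1), $h_w\in A$, so $Q_w$ is a clique of $G^m[A]$.

In the third case we are done if $j\in Q_w$. Otherwise $j\in Z_w$. Take a path from $j$ to $k$ in $H^m[\mathrm{an}_H(T)]-S$. By (H2), each of its edges with an end in $Z_w$ lies in some $Q_u$ with $u\in I(w)$ and $h_u\in\mathrm{an}_H(T)$. By Step 1 and (H1), we have $h_u\in A$, and the edge belongs to $G^m[A]$. By (3) the path must leave $Z_w$. By (H2) its first vertex outside $Z_w$ lies in $K_w$, as required.

If the root is good, there is only one cell, so $j$ and $k$ are connected in $\Lambda$. This contradicts (3). Hence $D(G)\subseteq D(H)$ in that case. It remains to prove that $|D(G)|<|D(H)|$ when the root is bad.

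By (3), the cell of $j$ or the cell of $k$ has no leaf in the giant. At most $(d+4)s(w)$ vertices have cell $w$. Lemma 5.2 therefore gives
$$|D(G)\setminus D(H)|\le p2^p\sum_{\text{cells }w}(d+4)\,s(w)\,\theta^{s(w)}.\tag{4}$$

*Step 3: the rules that $G$ loses.*

Let $\mathcal B\neq\emptyset$ be the set of minimal bad indices, and fix $u\in\mathcal B$. Then $h_u$ has a $G$-descendant $z\notin J_u$. For uniformly random $S$, let $E$ be the event that $S$ avoids $J_u\cup\{v_u\}$ and $z\in S\cup\{v_u\}$. Its probability is at least $\frac124^{-s(u)}$.

Fix $y\in C_M\setminus\{z\}$. The giant depends only on $S\cap C_M$, and $E$ constrains at most one vertex of $C_M$. So, given $E$, any fixed leaf lies outside the giant with probability at most $2\theta$. With conditional probability at least $\frac12-4\theta\ge\frac14$, we then have $y\notin S$, and the homes of $y$ and $v_u$ both lie in the giant.

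For such $S$, the statement $(v_u,y\mid S)$ is a rule of $H$ by (H1). In $G$, the vertex $h_u$ is an ancestor of its support, so $v_u$ is live. By (3) the statement is not a rule of $G$. Different indices $u$ give different statements, and $|C_M|-1\ge p/2$. Hence
$$|D(H)\setminus D(G)|\ge\frac{p2^p}{16}\sum_{u\in\mathcal B}4^{-s(u)}.\tag{5}$$

*Step 4: comparison.*

The index $w'$ immediately above a cell $w$ is bad. Assign $w$ to some $u\in\mathcal B\cap I(w')$. Then $s(u)\le2s(w)$, so $\theta^{s(w)}\le(16\theta)^{s(w)}4^{-s(u)}$. The values of $u$ and $s(w)$ determine $w'$, so at most two cells of each size are assigned to $u$. By (2), the right side of (4) is strictly smaller than that of (5). Thus $|D(G)|<|D(H)|$. ∎

The following table summarizes the results.

| True graph | MDR graph in our example | General limit |
|---|---|---|
| At most $m$ edges, $m\ge3p$ | misses $p-\sqrt{2m}+O(\log p+p/\sqrt m)$ edges | misses at least $p-\sqrt{2m}-O(\log p)$ |
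| At most $2p$ edges, one equation on the weights | has at least $p^{3/2}/4$ edges | exact order not determined |
| Maximum degree $\Delta$, a large constant | misses an $O(1/\Delta)$ fraction of all pairs | misses at least a $2^{-\Delta^2}(1-o(1))$ fraction |

In Theorem 5.3 every sparsest Markovian graph has at most $(2d+2)p$ edges, although we do not claim that $G^*$ itself is sparsest. The state spaces in that example grow with $p$. We do not know whether a linear Gaussian example of bounded degree exists, or the exact dependence on $\Delta$.

## Appendix

### A.1 Proof of Lemma 4.2

Let $Y$ follow a linear Gaussian model on $G_0$ with covariance $\Sigma_0$, and let $X_h\sim\mathcal N(0,1)$ be independent of $Y$. Write $e_x$ for the coordinate vectors. Take a vector $a$ supported on $N\cup\{v\}$ with $a_v\ne0$, and set
$$\lambda=\Sigma_0a-\frac{1+a^\top\Sigma_0a}{a_v}\,e_v,\qquad X=Y+\lambda X_h.$$
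Substituting $Y=X-\lambda X_h$ into the equations for $Y$ shows that $(X,X_h)$ follows a linear Gaussian model on $G^*$.

The covariance of $X$ is $\Sigma=\Sigma_0+\lambda\lambda^\top$. Since $a^\top\lambda=-1$, the vector $\Sigma a=\Sigma_0a-\lambda$ is a multiple of $e_v$. So $a^\top X$ is independent of $X_W$, and $H_N$ is Markovian.

Every partial covariance is a rational function of $a$ and the weights of $G_0$. It therefore suffices to show that each statement outside $D(G^*)\cup D(H_N)$ fails for some parameters. Almost every parameter choice then makes all these statements fail together.

*Case 1: $h\in S$.* Given $X_h$, the covariance of $X$ is $\Sigma_0$. The rules of $G^*$ are those of $G_0$ with $h$ added to the conditioning set, so (F3) applies.

*Case 2: the statement is $(h,x\mid S)$.* Put $U=S\cup\{x\}$, $K=(\Sigma_0[U,U])^{-1}$ and $\xi=K\lambda_U$. The $(x,h)$ entry of the precision matrix of $(X_U,X_h)$ is $-\xi_x$. We show that $\xi_x$ is not identically zero.

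If $x\in N\cup\{v\}$, set all weights to zero and let $a$ be the indicator of $N\cup\{v\}$. Then $\xi_x=\lambda_x\in\{1,-1-|N|\}$.

Otherwise $x$ and $v$ have a common child $c\in N$. Give $x\to c$ and $v\to c$ weight 1, and all other edges weight 0. If $c\notin U$, take $a=e_v+e_c$. Then $K=I$ and $\xi_x=1$. If $c\in U$, take $a=e_v$, so that $\lambda=e_c-e_v$. Then $\xi_x=-2$ if $v\in U$, and $\xi_x=-\frac12$ if $v\notin U$.

*Case 3: the statement is $(x,y\mid S)$ with $x,y\in W$ and $h\notin S$.* Define $K$ and $\xi$ as above, with $U=T$. The precision matrix of $X_U$ is
$$K-\frac{\xi\xi^\top}{1+\lambda_U^\top K\lambda_U}.$$
If the statement is a rule of $G_0$, then $K_{xy}=0$, and the $(x,y)$ entry is generically nonzero by Case 2.

Suppose that it is not a rule of $G_0$. If $v\notin S$, take $a=te_v$ and let $t\to0$. Then $\Sigma[U,U]\to\Sigma_0[U,U]$, and (F3) applies. If $v\in S$, then $x$ and $y$ are d-connected in $G_0-v$ given $S\setminus\{v\}$, because $v$ has no parents. Set the weights out of $v$ to zero and take $a=e_v$. Then $\lambda=-e_v$, so $X_W=Y_W$ is independent of $X_v$, and (F3) applies to $G_0-v$.

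*Case 4: the statement is $(v,y\mid S)$ with $h\notin T$.* It is not a rule of $H_N$, so $N\setminus S\ne\emptyset$. Since $a^\top X$ is independent of $X_W$,
$$\mathrm{Cov}(X_v,X_y\mid X_S)=-\sum_{z\in N\setminus S}\frac{a_z}{a_v}\,\mathrm{Cov}(X_z,X_y\mid X_S).$$
Replace $a$ by $ta$ and let $t\to0$. The ratios are unchanged, and the covariances on the right tend to those of $Y$. By (F3), it suffices to find $z\in N\setminus S$ that equals $y$ or is d-connected to $y$ given $S$ in $G_0$.

If $y\in N$, take $z=y$. Otherwise let $c$ be a common child of $y$ and $v$.

- If $c\notin S$, take $z=c$.
- If $c\in S$ and $v$ has a child $z\notin S$, use the path $y\to c\leftarrow v\to z$.
- If all children of $v$ lie in $S$, take any $z\in N\setminus S$. It shares a child $c'$ with $v$. Use $y\to c\leftarrow v\to c'\leftarrow z$, or $y\to c\leftarrow z$ if $c=c'$. ∎

### A.2 Proof of Lemma 4.3

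We begin with an observation. Let $A$ be ancestral in $G$, let $x,y\in A$ not be joined in $G^m[A]$, and let $z$ be adjacent to both. Then $A\setminus\{x,y\}$ d-separates $x$ and $y$ in $G$, and hence in $G^*$. Therefore
$$z\notin A\iff z\text{ is a common child of }x\text{ and }y\text{ in }G^*.\tag{6}$$

*Claim.* Let $x,x'$ be non-adjacent with a common $G$-child $c_0$, and let $c_0\to\dots\to c_t$ be a directed path in $G$. For each $i$, the graph $G^*$ has a directed path within $\{c_0,\dots,c_i\}$, possibly of length zero, from a common $G^*$-child of $x,x'$ to $c_i$.

No $c_i$ lies in $\mathrm{an}_G(\{x,x'\})$, since $x$ and $x'$ are non-adjacent. So (6) gives the case $i=0$.

Let $\pi$ be the path for $c_i$, and put $y=c_{i+1}$. If $y$ is a $G^*$-child of a vertex of $\pi$, we are done. Otherwise $y\to c_i$ in $G^*$. Whenever $y\to z\leftarrow w$ in $G^*$ with $z$ on $\pi$ and $w\ne y$, we have $z\in\mathrm{an}_G(y)$, so (6) forces $y$ and $w$ to be adjacent. Moving backwards along $\pi$, we find that $y$ is a $G^*$-parent of all its vertices, and then that $y$ is adjacent to $x$ and $x'$. By (6), $y$ is itself a common $G^*$-child of $x,x'$. This proves the claim.

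Now suppose that $(j,k\mid S)\notin D(G)$. Put $U=\mathrm{an}_{G^*}(T)$ and $A=\mathrm{an}_G(U)$. Let $\pi$ be a shortest path from $j$ to $k$ in $G^m[A]-S$. By the claim, every edge of $G^m[A]$ outside the skeleton joins two vertices with a common $G^*$-child in $U$. Such an edge belongs to $(G^*)^m[U]$.

Suppose that $\pi$ leaves $U$. All edges touching a maximal segment of $\pi$ outside $U$ are then skeleton edges. Since $U$ is ancestral in $G^*$, the two boundary edges point into the segment in $G^*$. So the segment contains a common $G^*$-child $z$ of its two neighbors on $\pi$. These neighbors are not joined in $G^m[A]$, because $\pi$ is shortest. As $z\in A$, this contradicts (6).

Thus $\pi$ is a path in $(G^*)^m[U]-S$, and $(j,k\mid S)\notin D(G^*)$. ∎

### A.3 Proof of Lemma 4.6

(a) The precision matrix $K$ of the model has $K_{hh}=1+\sum_{i=0}^s\gamma_i^2$ and $K_{vh}=\alpha\gamma_0-\beta$. For $w\in W\setminus N$, let $b$ be the weight of $w\to c_0$, or zero if there is no such edge. Then $K_{vw}=\alpha b$ and $K_{hw}=\gamma_0b$. After $h$ is marginalized out, the $(v,w)$ entry of the precision matrix is
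$$K_{vw}-\frac{K_{vh}K_{hw}}{K_{hh}}=\frac b{K_{hh}}\Big(\alpha\big(1+\textstyle\sum_{i=1}^s\gamma_i^2\big)+\beta\gamma_0\Big)=0.$$
Hence $X_v\perp\!\!\!\perp X_{W\setminus N}\mid X_N$.

(b) Partial covariances are rational functions of the free weights. So it suffices to consider a statement outside $D(G^*)$ that holds for all free weights. We apply (F3) to four specializations.

First set $\beta=0$, so that $\alpha=0$. Then $X_v$ is independent of the other variables, which follow a model on $G^*-v$ with arbitrary weights. If $v$ is not in the pair, the statement with $v$ removed from $S$ is a rule of $G^*-v$. But $v$ has no parents, and its moral neighbors always lie in a single family of $G^*-v$. So the original statement is a rule of $G^*$, a contradiction. The statement therefore has the form $(v,x\mid S)$.

Next suppose that $h\in S$, and set $\beta=1$. Given $X_h$, the other variables follow a model on $G^*-h$, with error variance $\frac12$ at $v$. Its weights are arbitrary, since (1) can be solved for $\gamma_0$. So $(v,x\mid S\setminus\{h\})\in D(G^*-h)$. As $v$ is the only parent of $h$, it follows that $(v,x\mid S)\in D(G^*)$, a contradiction. Thus $h\notin S$.

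Third, set $\gamma_0=0$, so that $\alpha=0$. The model is then arbitrary on $G^*$ without the edges $v\to c_0$ and $h\to c_0$. For $1\le i\le s<l$, this graph contains the paths
$$v\to h,\qquad v\to h\to c_i,\qquad v\to h\to c_i\to c_l,\qquad v\to h\to c_1\leftarrow c_0.$$
They exclude, respectively, $x=h$; $x=c_i$; $x=c_l$ with $c_i\notin S$; and $x=c_0$ with $c_1\in S$.

It remains to exclude the case in which $x\in B_0\cup\{c_0\}$ and $c_i\notin S$ for some $1\le i\le s$. Set the weights out of $c_i$ to zero. The other variables then follow a model on $G^*-c_i$. Its weights cover a nonempty open set, since (1) can be solved for $\gamma_i$ whenever $-\beta\gamma_0/\alpha$ is large enough. So the statement is a rule of $G^*-c_i$. The edge $v\to c_0$ forces $x\in B_0$, and the path $v\to c_0\leftarrow x$ then forces $S$ to contain no $c_l$. Hence $T\subseteq B_0\cup\{v\}$ and the statement is a rule of $G^*$, a contradiction. ∎

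### A.4 Proof of Lemma 5.1

(a) The probability mass function is a product of spin factors and transmission factors, each depending on a clique of $\Gamma^+$. Factorization implies the global Markov property for $\Gamma^+$ [6], so $G^*$ is Markovian.

For $H$, list $C_M$ first, then the $v_u$, and then the $h_u$ in order of decreasing $s(u)$. It suffices to show that each variable is independent of its other predecessors given its parents [6]. This is clear for $C_M$ and for the $v_u$.

For $h_u$, let $R=V\setminus(Z_u\cup\mathrm{pa}_H(h_u))$. By (H2), $\mathrm{pa}_H(h_u)$ separates $h_u$ from $R$ in $\Gamma^+$. So $X_{h_u}$ is independent of $X_R$ given its parents. The remaining predecessors are the $v_w$ with $w\in I(u)\setminus\{u\}$. Their spins affect only messages received in $J_u\setminus\{h_u\}$, so they are jointly independent of $X_{Q_u\cup R}$. The required independence follows.

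(b) Condition on the event that all messages received by vertices of $A$ equal $+1$. Given the spins, the probability of this event is a product over pairs $(u,z)$, where $z$ is a contact of $v_u$. The factor for $(u,z)$ depends only on $\sigma_{v_u}\sigma_z$. It is constant if $A\cap J_u=\emptyset$. Otherwise it is strictly larger when $\sigma_{v_u}\sigma_z=+1$, because any chain of transmissions preserves the sign with probability greater than $\frac12$.

The conditional law of the spins is therefore an Ising model with positive couplings on a graph containing $\Gamma_A$. It is strictly positive and multivariate totally positive of order two. Every such distribution is faithful to its concentration graph [2, Section 6], which here is the graph of its couplings. So $\sigma_j$ and $\sigma_k$ are dependent given $\sigma_{A\setminus\{j,k\}}$ under this law.

If $X_j\perp\!\!\!\perp X_k\mid X_{A\setminus\{j,k\}}$ held, then by weak union $\sigma_j$ and $\sigma_k$ would be independent given $\sigma_{A\setminus\{j,k\}}$ and all messages received in $A$. We have just shown that they are not. Thus $(j,k\mid A\setminus\{j,k\})\notin D(G)$, and (F1) gives the claim. ∎

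### A.5 Proof of Lemma 5.2

We use a standard Peierls argument. Leaves are closed (not open) independently with probability $2^{-d}$. Suppose that $U$ is nonempty and disjoint from the giant. Let $Y$ consist of $U$, the open components that meet $U$, and the neighbors of those components.

Each of these components has at most $M/2$ leaves, and every edge leaving it ends at a closed leaf of $Y$. By expansion and 3-regularity, at least $\kappa|Y|$ leaves of $Y$ are closed, where $\kappa=\eta/(3+\eta)$.

Every leaf of $Y$ is connected to $U$ within $Y$. There are at most $8^t$ such sets $Y\supseteq U$ of size $t$, since a breadth-first search from $U$ describes one using three bits per leaf. A fixed set of size $t$ has at least $\kappa t$ closed leaves with probability at most $2^t2^{-d\kappa t}$. The required probability is therefore at most
$$\sum_{t\ge|U|}(16\cdot2^{-d\kappa})^t=\sum_{t\ge|U|}(\theta/2)^t\le\theta^{|U|}.\qquad∎$$
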